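# The Optimal Budget for Clustering with Bandit Feedback, with and without Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In clustering with bandit feedback, each of $N$ arms returns noisy vectors in $\mathbb R^d$. The arm means take $K$ separated values, each shared by at least $r$ arms, and the learner must recover the resulting partition. The optimal number of samples was known only when no cluster is small. We determine it up to universal constants for every $r$, under both adaptive and non-adaptive sampling.

Adaptive sampling is known to avoid the conjectured computation–information gap of high-dimensional clustering. We show that unequal sampling is enough. For balanced clusters of at least polylogarithmic size, an allocation fixed in advance and a polynomial-time algorithm attain the optimal adaptive budget. For Gaussian mixtures with $K=N^{o(1)}$ components, a vanishing fraction of repeated measurements makes the sharp threshold for exact recovery attainable in polynomial time.

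## 1 Introduction

Many clustering tasks allow an item to be measured more than once. Clustering with bandit feedback (Yang et al., 2024; Thuot et al., 2025) models the items as $N$ arms. Sampling an arm returns its mean in $\mathbb R^d$ plus noise of level $\sigma$. The arms form $K$ clusters of size at least $r$. Arms in one cluster share a mean, and different means are at least $\Delta$ apart. The *budget* is the number of samples used to recover the partition.

Thuot et al. (2025) found the optimal budget when the clusters are not too unbalanced, and attained it with an efficient adaptive algorithm. When all arms are sampled equally, efficient algorithms are conjectured to need polynomially more samples (Even et al., 2024). Two questions remain after these works. What is the optimal budget when clusters can be small, where the known bounds differ by polynomial factors? And is adaptivity needed to reach the optimal budget efficiently?

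We answer both. For the first, we prove a new lower bound and an improved upper bound, which match for every $r$. For the second, the answer is no. As an example, take $d=N$, $\Delta=\sigma$, and $\sqrt N$ clusters of equal size. Up to logarithmic factors, the optimal budget is $N^{5/4}$, while efficient algorithms with equal sampling are conjectured to need $N^{3/2}$. Our algorithm attains the optimal budget in polynomial time and requests all of its samples at once.

### 1.1 Application to Exact Recovery in Gaussian Mixtures

With one observation per point, a balanced Gaussian mixture has a sharp threshold for exact recovery (Ndaoud, 2022; Chen and Yang, 2021). Efficient algorithms are known to reach it when $K$ is at most roughly logarithmic in $N$. In high dimension they are not expected to reach it for much larger $K$. We show that $o(N)$ repeated observations of randomly chosen points suffice for every $K=N^{o(1)}$. We also show that no non-adaptive allocation improves the threshold.

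## 2 Preliminaries and Background

A random vector $\xi$ has *proxy* $\alpha$ if $\mathbb E e^{\langle v,\xi\rangle}\le e^{\alpha\|v\|^2/2}$ for all $v$. An instance consists of a labeling $z:[N]\to[K]$ that uses each label at least $r$ times, and means $\mu_1,\dots,\mu_K$ at pairwise distance at least $\Delta$. Each sample of arm $i$ is $\mu_{z_i}$ plus independent noise with proxy $\sigma^2$. All our lower bounds use $\mathcal N(0,\sigma^2I)$ noise.

The learner knows $N,K,d,r,\Delta,\sigma$, and must return the correct partition with probability at least $1-\delta$ on every instance. Let $T_{\rm ad}$ be the optimal worst-case expected budget. A strategy is *non-adaptive* if it chooses the number of samples of every arm, possibly at random, before seeing any data. Let $T_{\rm na}$ be the smallest total that such a strategy can guarantee never to exceed.

Throughout, $N\ge2K\ge4$, $1\le r\le N/K$ and $\delta\le1/12$. We write

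$$\ell=\log(N/\delta),\qquad L=\log(K/\delta),\qquad \lambda=\log K,\qquad M=N/r .$$

The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. Running times count arithmetic operations. In all proofs we rescale so that $\sigma=1$.

**Known bounds.** Thuot et al. (2025) prove that

$$T_{\rm ad}\gtrsim N+\frac{\sigma^2}{\Delta^2}\Big(N\ell+\sqrt{dKN\ell}\Big).\tag{1}$$

Their upper bound contains a further term of order $(\sigma^2/\Delta^2)(N/r)\sqrt d\log K$, so the two agree only for large $r$. For $K=2$, $r=1$ and large $d$, they differ by a factor of about $\sqrt N$.

### 2.1 Related Work

**Clustering with bandit feedback.** Yang et al. (2024) study the limit $\delta\to0$ for a fixed instance, and Chandran et al. (2026) reduce the computation needed in that regime. Thuot et al. (2026) treat nonparametric arms through kernels. The closest work to ours is Thuot et al. (2025). We use their inner-product tests and their scheme of finding representatives through tests of growing size. Section 5.1 follows their use of symmetry and a hypercube prior.

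**Equal sampling.** Sampling every arm equally gives ordinary mixture clustering, for which Lesieur et al. (2016) predicted a computational gap. For $d\ge N$ and balanced clusters, Even et al. (2024) prove that low-degree polynomials fail below a squared separation of order $\sigma^2\min\{\sqrt{dK^2/N},\sqrt d\}$, up to logarithmic factors. The statistical threshold has order $\sigma^2\sqrt{dK/N}$, again up to logarithmic factors. Revealed labels are known to shrink such gaps in block models (Zhang et al., 2014). Our learner receives no labels, and none of our proofs uses a hardness conjecture.

**Discrete distributions.** Kumar et al. (2025, 2026) find the adaptive and non-adaptive budgets, up to logarithmic factors, for *two* clusters of discrete distributions. For $K=2$, our rates have the same polynomial form as theirs with one distribution known, with $d$ in place of the domain size. Two ideas in our proofs appear in Kumar et al. (2026). One is to oversample a random subset of arms that is fixed in advance. The other is that a non-adaptive learner can expect to spend only an $r/N$ fraction of its budget on a small cluster.

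## 3 Main Results

**Theorem 1 (adaptive sampling).** We have

$$T_{\rm ad}\asymp N+\frac{\sigma^2}{\Delta^2}\left(N\ell+\sqrt{dKN\ell}+\frac Nr\sqrt{d\,\log K\,\min\{r,\log K\}}\right).$$

The upper bound is attained in expected time $O(d(T_{\rm ad}+NK))$.

**Theorem 2 (non-adaptive sampling).** We have

$$T_{\rm na}\asymp N+\frac{\sigma^2}{\Delta^2}\left(N\ell+N\sqrt{\frac{d\ell}{r}}\right).$$

A non-adaptive algorithm with budget $T\lesssim(1+\min\{\sqrt r,L/\sqrt r\})\,T_{\rm na}$ runs in time $O(d(T+NK))$. Its budget is optimal when $r\ge L^2$, and is always within a factor $O(\sqrt L)$ of optimal.

The last term in Theorem 1 is the cost of finding one arm from each cluster. It is absent from (1). It is also smaller than the corresponding term of the earlier upper bound when $r<\log K$.

If $r\asymp N/K$, then $T_{\rm na}\asymp T_{\rm ad}$. If also $r\ge L^2$, adaptivity therefore saves only a constant factor, even among efficient algorithms. In general, comparing terms gives

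$$T_{\rm na}/T_{\rm ad}\lesssim\min\Big\{\sqrt{N/(Kr)},\ \sqrt{r\ell}\Big\}\le(N\ell/K)^{1/4}.$$

This is attained for $K=2$, constant $\delta$, $r\asymp\sqrt{N/\log N}$, $\Delta=\sigma$ and large $d$.

### 3.1 Proof Ideas

Deciding whether two arms share a mean takes about $\sqrt d/\Delta^2$ samples of each. Choosing between two clusters is cheaper: $s$ samples of the arm and $m$ samples of each cluster suffice when $sm\gtrsim d/\Delta^4$ and $s\gtrsim1/\Delta^2$. Our non-adaptive algorithm pays the first price on a small random set of arms. It then pools their samples within each cluster, so no budget is wasted on duplicates.

The hardest step is the last term of Theorem 1. It resembles a coupon-collector bound, but lightly sampled arms of one cluster are correlated through their common mean. A learner might use these correlations to choose a small set that meets every cluster. To exclude this, we add decoys to each hidden cluster. A decoy looks like a member in its first samples and like a background arm afterwards, and the addition is undetectable. For some cluster, the learner must then examine many decoys before it reaches a member. A first-moment bound shows that this is unlikely.

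## 4 Upper Bounds

### 4.1 Two Tests

The *equality test of size $m$* takes two independent batches of $m$ samples from each of two sources, with batch means $x,x'$ and $y,y'$. It answers "different" if $\langle x-y,x'-y'\rangle\ge\Delta^2/2$, and "same" otherwise.

A *reference of size $m$* for cluster $k$ is a pair $(y_k,y_k')$ of means of independent batches, each of at least $m$ samples from that cluster. Let $x$ be the mean of $s\le m$ further samples of one arm. We say that $k$ *beats* $l$ if

$$\Big\langle x-\tfrac12(y'_k+y'_l),\ y_k-y_l\Big\rangle>0.\tag{2}$$

A *knockout* scans the references and keeps the current one only if it beats the next. If some reference beats all the others, the knockout returns it.

Define

$$\psi(s,m)=\frac{sm\Delta^4}{40(m\Delta^2+d)},\qquad\text{so that}\qquad s\Delta^2\ge80t\ \text{ and }\ sm\Delta^4\ge80dt\ \Longrightarrow\ \psi(s,m)\ge t.\tag{3}$$

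**Lemma 3.**

(a) If the two sources have equal means, or means at least $\Delta$ apart, the equality test errs with probability at most $e^{-\psi(m,m)}$.

(b) If the arm lies in cluster $k\ne l$, then $k$ fails to beat $l$ with probability at most $\exp(-\psi(s,m)\|\mu_k-\mu_l\|^2/\Delta^2)$.

We prove the lemma in Appendix A.1.

### 4.2 The Non-Adaptive Algorithm

> **Algorithm 1** (parameters $s\le m$ and $m_1$).
> 1. Choose a uniformly random set $\mathcal A$ of $\min\{N,\lceil8M\log(4K/\delta)\rceil\}$ *anchors*.
> 2. Request $s$ samples of every arm. From every anchor, also request two batches of size $m_1$ and two reference batches of size $\lceil2Mm/|\mathcal A|\rceil$.
> 3. Scan the anchors. Test each against the first member of every existing group, using the equality test of size $m_1$. It joins the first group that answers "same", or else starts a new group. Stop if more than $K$ groups appear.
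> 4. Pool the reference batches within each group to form one reference per group.
> 5. Label every arm by a knockout.

Take $m=rs$. Let $s$ and $m_1$ be the least positive integers with $\psi(s,rs)\ge3\ell$ and $\psi(m_1,m_1)\ge3\ell$.

**Correctness.** The Chernoff bound holds for sampling without replacement (Hoeffding, 1963). Hence every cluster contains at least $|\mathcal A|/(2M)$ anchors, except with probability $\delta/4$. If the equality tests are also correct, Step 4 gives each cluster a reference of size $m$, from samples that have not yet been used. By Lemma 3, the total error probability is at most $\delta/4+2N^2e^{-3\ell}\le\delta$.

**Budget.** The algorithm uses at most $5Ns+2|\mathcal A|(m_1+1)$ samples. By (3), this is

$$\lesssim N+\Delta^{-2}\Big(N\ell+N\sqrt{d\ell/r}+\min\{N,NL/r\}\sqrt{d\ell}\Big).$$

Steps 3 and 5 compute $O(NK)$ inner products. This proves the algorithmic claim of Theorem 2. Appendix A.2 removes the last term by exhaustive search, which gives the upper bound on $T_{\rm na}$ for all $r$.

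### 4.3 The Adaptive Algorithm

Let $u=\min\{r,\lceil\lambda\rceil\}$ and $t=2+\log(10K)/u$, so that $t\lesssim\lambda/u$. Let $s_0$ be the least positive integer with $\psi(s_0,m_0)\ge10\ell$, where $m_0=\lceil N/K\rceil s_0$. Let $s_1$ be the least positive integer with $\psi(s_1,s_1)\ge t$. We repeat the following trial independently until it gives an output.

> **Algorithm 2** (one trial).
> 1. Choose a uniformly random set $\mathcal A$ of $\min\{N,\lceil8M\log(10K)\rceil\}$ arms. The first becomes a *representative*. Whenever an arm becomes a representative, draw a reference of size $m_0$ from it.
> 2. For each further $i\in\mathcal A$, select a representative by a knockout with $s_0$ samples of $i$. Run fresh equality tests between it and $i$, of sizes $s_1,2s_1,4s_1,\dots$. Discard $i$ at the first answer "same". Make $i$ a representative once a test of size at least $m_0$ answers "different".
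> 3. As soon as there are $K$ representatives, label every arm by a knockout with $s_0$ fresh samples, and output the partition.

**Correctness.** Imagine drawing in advance a reference and two batches of size $s_0$ for every arm. Call the trial *bad* if either of the following happens:

- For some such batch, a reference from its own cluster fails to beat a reference from another cluster.
- An equality test of size at least $m_0$ errs.

By Lemma 3, the trial is bad with probability at most $(2N^3+N)e^{-10\ell}\le\delta/N$. If it is not bad, induction shows that the representatives lie in distinct clusters, and that an arm of a represented cluster is tested against its own representative. Any output is then correct.

With probability at least $0.9$, every cluster has at least $u$ arms in $\mathcal A$. Since $\psi(2m,2m)\ge2\psi(m,m)$, an arm of an unrepresented cluster is discarded with conditional probability at most $\sum_{j\ge0}e^{-2^jt}\le2e^{-t}$. Thus a trial gives no output with probability at most $0.1+K(2e^{-t})^u\le0.2$. The expected number of trials is at most $1.25$, and the overall error probability is at most $\delta$.

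**Budget.** A sequence of equality tests costs $O(m_0+s_1)$ samples in the worst case. There are three kinds of sequence.

- Between two arms of one cluster, the expected cost is $O(s_1)$, because the test of size $2^{j+1}s_1$ is reached with probability at most $e^{-2^jt}$.
- An arm of an unrepresented cluster is accepted with conditional probability at least $1/2$. There are therefore at most $2K$ such sequences in expectation.
- Any other sequence occurs only in a bad trial. These contribute $O(m_0+s_1)$ in expectation.

References and knockouts cost $O(Km_0+Ns_0)=O(Ns_0)$. Since $K+|\mathcal A|\lesssim Mu$, the expected budget is

$$\lesssim Ns_0+Mus_1\lesssim N+\Delta^{-2}\Big(N\ell+\sqrt{dKN\ell}+M\lambda+M\sqrt{d\lambda u}\Big).$$

As $M\lambda\le N\ell$, this is the upper bound in Theorem 1. The knockouts take time $O(dNK)$ per trial.

## 5 Lower Bounds

### 5.1 The Cost of Labeling

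This subsection proves the lower bound in Theorem 2, and recovers (1) along the way. It uses the following lemma, proved in Appendix B.

**Lemma 4.** Let $\mu$ be uniform on $\{\pm\Delta/\sqrt d\}^d$. Observe $m$ samples from $\mathcal N(\mu,I)$ and $s$ samples from each of two Gaussian arms. Under one hypothesis the arms have means $(\mu,0)$, and under the other they have means $(0,\mu)$. The KL divergence between the two laws is at most $s\Delta^2\min\{1,(m+s)\Delta^2/d\}$.

**Construction.** Fix cluster sizes $n_1,\dots,n_K$ and a number $p_0\le K/2$ of active pairs. For $p\le p_0$, set $\mu_{2p}=\mu_{2p-1}+v_p$, where the $v_p$ are independent and uniform on $\{\pm\Delta/\sqrt d\}^d$. Every other mean is $\mu_k=3k\Delta e_1$. Consider a correct strategy with budget $T$, in one of two cases.

1. The strategy is arbitrary. Take sizes as equal as possible, $p_0=\lfloor K/2\rfloor$ and $m=\lfloor24T/K\rfloor$.
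2. The strategy is non-adaptive and $r\le N/(2K)$. Take $n_2=\dots=n_K=r$, $p_0=1$ and $m=\lfloor8Tr/N\rfloor$.

In both cases $n_{2p-1}\ge2$ and $p_0n_{2p-1}n_{2p}\ge N/3$ for all $p\le p_0$. Set $s=\lfloor48T/N\rfloor$.

Draw a uniform labeling $z$ with these sizes and a uniform $p\le p_0$. Then draw uniform arms $i$ and $j$ from clusters $2p$ and $2p-1$. Let $z'$ be $z$ with the labels of $i$ and $j$ exchanged. Let $E$ be the event that the strategy outputs the partition of $z$, samples each of $i,j$ at most $s$ times, and samples the other arms of cluster $2p$ at most $m$ times in total.

**Probability of $E$ when the labeling is $z$.** The expected number of samples of $i$ and $j$ together is at most $6T/N$. The expected number from cluster $2p$ is at most $3T/K$ in Case 1. It is at most $Tr/N$ in Case 2, because the allocation is independent of $z$. By Markov's inequality, $\Pr[E]\ge1-\delta-1/4\ge1/2$.

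**Probability of $E$ when the labeling is $z'$.** The map $(z,p,i,j)\mapsto(z',p,j,i)$ preserves the distribution. So, given $z'$, the labeling $z$ comes from a random exchange that is independent of the run. No exchange gives the correct partition, and at most two give any fixed incorrect partition. Hence $\Pr[E]\le q:=\delta\min\{1,6/N\}$.

Given $(z,p,i,j)$, the indicator of $E$ can be simulated from the observations in Lemma 4. Data processing and convexity of the KL divergence give

$$s\Delta^2\min\{1,(m+s)\Delta^2/d\}\ \ge\ \tfrac12\log\tfrac1{4q}\ \gtrsim\ \ell .$$

Therefore $s\ge1$, $s\Delta^2\gtrsim\ell$ and $s(m+s)\Delta^4\gtrsim d\ell$. Case 1 gives (1). Case 2 gives $T_{\rm na}\gtrsim\Delta^{-2}N\sqrt{d\ell/r}$. For $r>N/(2K)$, the same bound follows from (1). This proves the lower bound in Theorem 2.

### 5.2 The Cost of Finding Every Cluster

It remains to prove that $T_{\rm ad}\gtrsim\Psi:=\Delta^{-2}M\sqrt{d\lambda\min\{r,\lambda\}}$.

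**Overview.** We turn a clustering strategy with budget much smaller than $\Psi$ into a player who usually wins a search game. We then show that every player usually loses.

**Parameters.** Fix a small constant $c_0$ and then a large constant $C_0$. By (1), we may assume that $\Psi$ is at least $C_0$ times each term of (1). Since $\ell\ge\lambda$, this implies

$$\Psi\ge C_0N,\qquad d\ge C_0^2\lambda,\qquad M\ge C_0^2K.$$

Set $\eta=10^{-4}$ and

$$w=\max\{1,\lfloor\lambda/10\rfloor\},\quad u=\min\{r,w\},\quad J=2^{w-1},\quad R=101u,$$

$$n=u\lfloor M/4\rfloor,\quad s=\big\lfloor c_0\sqrt{dw/u}/\Delta^2\big\rfloor,\quad\rho=2s\Delta^2/d,\quad\omega=8dR\rho^2,\quad\theta=\sqrt{e^\omega/n}.$$

Since $n\le N$, we have $s\ge1$ and $ns\asymp c_0\Psi$. For small $c_0$ we have $\omega\le10^{-4}w$. Moreover, $J\le K-1$, $JRe^{\omega/2}\lesssim K^{1/4}$ and $n\ge C_0^2K/5$. For large $C_0$, it follows that

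$$JR\theta\le10^{-4},\qquad JR\le n/2,\qquad K\le\eta n/2,\qquad d\ge w.\tag{4}$$

Let $P_k$ and $Q_k$ be the laws of $k\times d$ matrices with independent centered Gaussian columns, whose covariances are

$$I+\rho\mathbf 1\mathbf 1^\top\quad\text{for }P_k,\qquad(1-\rho)I+\rho\mathbf 1\mathbf 1^\top\quad\text{for }Q_k.$$

Both families have exchangeable rows and are consistent under deletion of a row. Note that $Q_1=\mathcal N(0,I)$. The next lemma is proved in Appendix B.

**Lemma 5.**

(a) $1+\chi^2(Q_R\|P_R)\le e^\omega$.

(b) Let $k<R$. Draw $k+1$ rows from $P_{k+1}$ or $Q_{k+1}$, and reveal the first $k$. Let the last row replace a uniformly chosen one of $n'\ge n/2$ independent $\mathcal N(0,I)$ rows. This replacement changes the joint law of the $k+n'$ observed rows by at most $\theta$ in total variation.

**The game.** There are $n$ *sites*, among which are hidden $J$ uniformly random disjoint sets $S_1,\dots,S_J$ of size $u$. The player sees a matrix $X\in\mathbb R^{n\times d}$. Its rows on each $S_a$ have law $P_u$, its other rows are $\mathcal N(0,I)$, and these blocks are independent.

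The player may *open* at most $\eta n$ sites, one at a time. Opening a site of $S_a$ reveals $a$ and $S_a$. Opening any other site returns "empty". The player wins if every $S_a$ is revealed.

**Lemma 6.** If $T_{\rm ad}<\eta ns/100$, some player wins with probability at least $0.8$.

*Proof.* Draw independent means $\mu_a\sim\mathcal N(0,2\Delta^2I/d)$ for $a\le J$. Give the sites of $S_a$ mean $\mu_a$, and all other sites mean $0$. Represent each site by $\lceil r/u\rceil$ arms, which take successive samples from one shared stream. This uses at most $N/2$ arms. From the remaining arms, form $K-1-J$ clusters of size $r$ with fixed, sufficiently distant means. Give the rest mean $0$.

All $K$ clusters have size at least $r$. The probability that two of $0,\mu_1,\dots,\mu_J$ are within $\Delta$ is at most $J^2\Pr[\chi^2_d\le d/2]\le J^2e^{-d/16}$. So the instance is valid with probability at least $0.98$.

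Let $X_i$ be $s^{-1/2}$ times the sum of the first $s$ samples of site $i$. Then $X$ has the law required by the game. Given $X_i$, the player can generate those $s$ samples without knowing the mean.

The player simulates the clustering strategy for at most $\eta ns/2$ samples, and opens a site when its $(s+1)$-th sample is requested. Further samples of an empty site are $\mathcal N(0,I)$. When $S_a$ is revealed, the player draws $\mu_a$ from its conditional law given the rows on $S_a$, and uses it from then on. This simulation is exact and opens at most $\eta n/2$ sites.

Finally, for each output cluster that contains an arm of some site, the player opens one such site. This takes at most $K\le\eta n/2$ more openings, and wins if the output is correct. By Markov's inequality, the winning probability is at least $0.98-\delta-0.02\ge0.8$. ∎

**Lemma 7.** Every player wins with probability less than $0.1$.

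*Proof.* **Step 1: add decoys.** Enlarge each $S_a$ to a set $S_a'$ of size $R$ by adding uniformly random unused sites, and give the rows on $S_a'$ the law $P_R$. The added sites still return "empty". Adding them one at a time and applying Lemma 5(b) shows that the law of $(X,S_1,\dots,S_J)$ changes by at most $JR\theta$ in total variation. So does the winning probability. We work in the enlarged game from now on.

**Step 2: defer the choice of $S_a$.** Given $X$ and the enlarged sets, exchangeability shows that the $S_a$ are independent uniform $u$-subsets of the $S'_a$. We can therefore generate them during play. Independently of everything else, let $G_a$ be the minimum of a uniform $u$-subset of $[R]$. The first $G_a-1$ sites of $S'_a$ to be opened return "empty". The next one is put in $S_a$, together with $u-1$ uniformly chosen unopened sites of $S_a'$. This gives the same law of play, and

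$$\Pr[G_a>u]=\prod_{i=0}^{u-1}\Big(1-\frac u{R-i}\Big)\ge0.99^u.$$

**Step 3: select a set whose rows individually look like noise.** Let $f=dQ_R/dP_R$ and $\Lambda=1+25\chi^2(Q_R\|P_R)$. By Lemma 5(a), $\Lambda\le e^{25\omega}$. The inequality $(x-c)_+\le x^2/(4c)$, with $x=f-1$ and $c=\Lambda-1$, gives $\mathbb E_{P_R}(f-\Lambda)_+\le0.01$. Hence the measure $\nu=\min\{f,\Lambda\}P_R$ satisfies $\nu\le Q_R$ and has mass at least $0.99$.

For each $a$, toss a coin whose probability of heads is $\min\{1,f/\Lambda\}$, evaluated at the rows on $S_a'$. *Mark* $a$ if the coin lands heads and $G_a>u$. The marks are independent, and each has probability at least $0.99^{u+1}/\Lambda\ge e^{-w/30}$. With $x=e^{-1/30}$, the probability that nothing is marked is at most

$$(1-x^w)^{2^{w-1}}\le1-x\le1/30.$$

The first inequality follows by induction from $(1-x^{w+1})^2\le1-x^w$, which holds because $x(2-x^2)\ge1$.

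Let $a^*$ be the first marked index. Condition on $a^*$, on all the $G_a$, and on the sites and rows of the other enlarged sets. Then $S'_{a^*}$ is a uniform $R$-subset of the remaining sites, of which there are at least $n/2$. Its rows have the normalized law $\nu$, which is within $0.01$ of $Q_R$ in total variation. At that cost, we take their law to be $Q_R$.

**Step 4: the player misses $S_{a^*}$.** Consider a second run, with the same randomness, in which every site of $S'_{a^*}$ returns "empty". Let $H$ be the set of sites it opens. The two runs agree until $S_{a^*}$ is revealed. Since $G_{a^*}>u$, a win implies $|H\cap S'_{a^*}|>u$.

Under our conditioning, $H$ depends only on $X$ and independent randomness. Let $I$ be a uniform site of $S'_{a^*}$. Replace the other $R-1$ rows on $S'_{a^*}$ by independent noise, one at a time. By Lemma 5(b), the law of $(X,I)$ changes by at most $R\theta$. Afterwards $I$ is independent of $X$, because $Q_1=\mathcal N(0,I)$. Thus $\Pr[I\in H]\le2\eta+R\theta$, and Markov's inequality gives

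$$\Pr\big[|H\cap S'_{a^*}|>u\big]\le\frac Ru(2\eta+R\theta)\le0.04.$$

In total, the winning probability is at most $10^{-4}+1/30+0.01+0.04<0.1$. ∎

Lemmas 6 and 7 give $T_{\rm ad}\ge\eta ns/100\gtrsim\Psi$. This completes the proof of Theorem 1.

## 6 Application: The Sharp Threshold for Gaussian Mixtures

Let the noise be $\mathcal N(0,\sigma^2I)$, and let every cluster have size $r=N/K$. We let $N\to\infty$ with $\log K=o(\log N)$, and allow $d$ and $\Delta$ to depend on $N$ in any way. Define

$$\gamma^*=4\log N\left(1+\sqrt{1+\frac{Kd}{N\log N}}\right),\qquad\text{the positive solution of}\qquad\frac{\gamma^2}{8(\gamma+2d/r)}=\log N.\tag{5}$$

This is the threshold for $\Delta^2/\sigma^2$ identified by Chen and Yang (2021) for one observation per point.

**Theorem 8.** Fix $\varepsilon\in(0,1)$.

(a) Let $s\ge1$ be an integer with $s\Delta^2/\sigma^2\ge(1+\varepsilon)\gamma^*$. There is a non-adaptive algorithm that takes $s$ samples of every arm and $o(Ns)$ further samples, runs in time $O(dN(s+K))$, and errs with probability $o(1)$.

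(b) If $T\Delta^2/\sigma^2\le(1-\varepsilon)N\gamma^*$, every non-adaptive strategy with budget $T$ errs with probability at least $\varepsilon/4-o(1)$ on some instance.

Take $s=1$, $d\ge N$, and $K=N^{o(1)}$ larger than every power of $\log N$. The low-degree barrier of Even et al. (2024) then lies above $\gamma^*$ by an unbounded factor. Part (a) reaches $\gamma^*$ with $o(N)$ repeated measurements.

The algorithm first runs Algorithm 1 on a vanishing share of the information, which labels almost every arm correctly. It then re-estimates the centers and labels the arms again, as in one step of Lloyd's algorithm (see Lu and Zhou, 2016). Both parts are proved in Appendix C.

## 7 Conclusion

We determined the adaptive and non-adaptive budgets for clustering with bandit feedback, up to constants and for every minimum cluster size. For balanced clusters of size at least $\log^2(K/\delta)$, a fixed unequal allocation already permits an efficient algorithm with the optimal budget. For smaller clusters, our efficient non-adaptive algorithm can lose a factor of up to $\sqrt{\log(K/\delta)}$. We do not know whether that loss can be avoided in polynomial time.

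## References

- G. D. Chandran, K. S. Reddy and S. Bhashyam (2026). Efficient clustering in stochastic bandits. arXiv:2601.09162.
- X. Chen and Y. Yang (2021). Cutoff for exact recovery of Gaussian mixture models. *IEEE Transactions on Information Theory*.
- B. Even, C. Giraud and N. Verzelen (2024). Computation-information gap in high-dimensional clustering. *COLT*.
- W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*.
- G. Kumar, Y. Pote and J. Scarlett (2025). A distribution testing approach to clustering distributions. arXiv:2512.08376.
- G. Kumar, Y. Pote and J. Scarlett (2026). Asymmetric likelihood-free hypothesis testing. arXiv:2610.29798.
- T. Lesieur, C. De Bacco, J. Banks, F. Krzakala, C. Moore and L. Zdeborová (2016). Phase transitions and optimal algorithms in high-dimensional Gaussian mixture clustering. *Allerton*.
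- Y. Lu and H. H. Zhou (2016). Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099.
- M. Ndaoud (2022). Sharp optimal recovery in the two component Gaussian mixture model. *Annals of Statistics*.
- V. Thuot, A. Carpentier, C. Giraud and N. Verzelen (2025). Clustering with bandit feedback: breaking down the computation/information gap. *ALT*.
- V. Thuot, S. Vogt, D. Ghoshdastidar and N. Verzelen (2026). Nonparametric kernel clustering with bandit feedback. arXiv:2601.07535.
- J. Yang, Z. Zhong and V. Y. F. Tan (2024). Optimal clustering with bandit feedback. *Journal of Machine Learning Research*.
- P. Zhang, C. Moore and L. Zdeborová (2014). Phase transitions in semisupervised clustering of sparse networks. *Physical Review E*.

## Appendix A Proofs for the Upper Bounds

### A.1 Concentration

We use a standard Bernstein-type bound. We include its proof because Appendix C needs the exact variance term.

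**Lemma 9.** Let $\xi,\zeta$ be independent, with proxies $\alpha,\beta$. For vectors $a,b$ and a square matrix $B$, put

$$Z=\langle a,\xi\rangle+\langle b,\zeta\rangle+\xi^\top B\zeta,\qquad V=\alpha\|a\|^2+\beta\|b\|^2+\alpha\beta\|B\|_F^2,\qquad c=\sqrt{\alpha\beta}\,\|B\|_{\rm op}.$$

Then $\Pr[Z\ge t]$ and $\Pr[Z\le-t]$ are each at most $\exp\big(-t^2/(2V+2ct)\big)$.

*Proof.* The variable $Z$ is affine in each of $\xi$ and $\zeta$. Replacing them in turn by $\mathcal N(0,\alpha I)$ and $\mathcal N(0,\beta I)$ can therefore only increase $\mathbb Ee^{hZ}$. By the singular value decomposition of $B$, the Gaussian version is a sum of independent terms $a_jg+b_jg'+c_jgg'$. Here $g,g'$ are independent standard normals, $0\le c_j\le c$, and $\sum_j(a_j^2+b_j^2+c_j^2)=V$. For $0\le h<1/c$, one term has log moment generating function

$$-\tfrac12\log(1-h^2c_j^2)+\frac{h^2(a_j^2+b_j^2)+2h^3a_jb_jc_j}{2(1-h^2c_j^2)}\le\frac{h^2(a_j^2+b_j^2+c_j^2)}{2(1-hc)}.$$

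Apply Markov's inequality with $h=t/(V+ct)$. The same argument applies to $-Z$. ∎

*Proof of Lemma 3.* Let $v$ be the difference of the two means.

(a) The statistic is $\langle v+\xi,v+\zeta\rangle$ with $\alpha=\beta=2/m$. Put $D=\max\{\Delta,\|v\|\}$. An error requires a one-sided deviation of $D^2/2$. The exponent in Lemma 9 is at least $m^2D^4/(8(5mD^2+4d))\ge\psi(m,m)$.

(b) The statistic is $\langle v/2+\xi,v+\zeta\rangle$ with $\alpha=3/(2s)$ and $\beta=2/m$. For $t=\|v\|^2/2$, we have $V+ct\le3\|v\|^2/s+3d/(sm)$. The exponent is at least

$$\frac{sm\|v\|^4}{24(m\|v\|^2+d)}\ge\psi(s,m)\frac{\|v\|^2}{\Delta^2}.\qquad∎$$

### A.2 The Non-Adaptive Upper Bound for All $r$

Let $s$ be the least positive integer with $\psi(s,rs)\ge10\ell$. Take two batches of $s$ samples from every arm, and collect their means in $X,X'\in\mathbb R^{N\times d}$. By (3), the budget $2Ns$ has the order claimed in Theorem 2.

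We use a constrained form of $K$-means. Even et al. (2024) analyze the unconstrained form for balanced clusters. Our constraint prevents a large cluster from being split.

Let $q=\lceil r/2\rceil$. A partition into $K$ parts of size at least $r$ is *admissible* if, for any two $q$-sets taken from different parts, the equality test of size $qs$ on their pooled batches answers "different". For a partition $z'$, let $\Pi'$ be the orthogonal projection onto the span of the indicators of its parts. We output an admissible partition that minimizes

$$F(z')=\operatorname{tr}\big(X^\top(I-\Pi')X'\big).$$

We have $\psi(qs,qs)\ge(q/2)\psi(s,rs)\ge5q\ell$. So, except with probability $N^{2q}e^{-5q\ell}\le\delta/2$, the equality test is correct on all pairs of disjoint $q$-sets that each lie within a cluster. On this event the true partition $z$ is admissible, and every admissible partition has the following property:

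$(\ast)$ No true cluster has $q$ or more arms in each of two parts.

Fix a partition $z'\ne z$ into $K$ parts of size at least $r$ that satisfies $(\ast)$. Let $n_{ab}$ count the arms in true cluster $a$ and part $b$, with margins $n_a$ and $n'_b$. Set

$$k=\sum_{a,b}n_{ab}(1-n_{ab}/n_b').$$

Let $\Pi$ be the projection for $z$, and let $A=(I-\Pi')\mathbb EX$. Then

$$\|A\|_F^2=\sum_b\frac1{2n'_b}\sum_{a,a'}n_{ab}n_{a'b}\|\mu_a-\mu_{a'}\|^2\ge\frac{k\Delta^2}2,\qquad\|\Pi-\Pi'\|_F^2=2\sum_{a,b}\frac{n_{ab}}{n_a}\Big(1-\frac{n_{ab}}{n'_b}\Big)\le\frac{2k}r.$$

Writing $E,E'$ for the noise in $X,X'$,

$$F(z')-F(z)=\|A\|_F^2+\langle A,E\rangle+\langle A,E'\rangle+\operatorname{tr}\big(E^\top(\Pi-\Pi')E'\big).$$

Apply Lemma 9 with $\alpha=\beta=1/s$, $B=(\Pi-\Pi')\otimes I_d$ and $t=\|A\|_F^2$. Since $\|B\|_{\rm op}\le1$, we have $V+ct\le t\,(3/s+4d/(rs^2\Delta^2))$. Hence

$$\Pr[F(z')\le F(z)]\le\exp\big(-5\psi(s,rs)\,t/\Delta^2\big)\le e^{-25k\ell}.\tag{6}$$

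It remains to count partitions. In each part $b$, choose a most frequent true cluster, and let $p_b$ be the number of its arms in that part. Call these arms *regular* if $p_b\ge q$. Call every other arm *exceptional*, and let $j$ be the number of exceptional arms.

Part $b$ contributes at least $n'_b-p_b$ to $k$. If $p_b<q$, then $p_b<n_b'/2$. Thus $j\le2k$.

By $(\ast)$, $z'$ and $z$ induce the same partition of the regular arms, so $j\ge1$. For the same reason, $z'$ is determined by its exceptional arms and one pointer from each. The pointer goes to a regular arm of the same part if there is one, and otherwise to the least arm of that part. So at most $N^{2j}$ partitions have $j$ exceptional arms.

Summing (6) gives $\sum_{j\ge1}N^{2j}e^{-12j\ell}\le\delta/2$. The output is therefore correct with probability at least $1-\delta$. ∎

## Appendix B Proofs for the Lower Bounds

*Proof of Lemma 4.* The $d$ coordinates are independent under both hypotheses. Fix one, and put $a=\Delta/\sqrt d$. Let $Y_0,Y_1,Y_2$ be the sums of the samples from the three sources. The log-likelihood ratio is

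$$\log\cosh\big(a(Y_0+Y_1)\big)-\log\cosh\big(a(Y_0+Y_2)\big).$$

Its expectation under the first hypothesis is $h((m+s)a^2)-h(ma^2)$, where $h(x)=\mathbb E\log\cosh(x+a\sqrt{m+s}\,g)$ and $g$ is standard normal. We have $h'(0)=0$, $h'\le1$ and $h''\le1$. The expectation is thus at most $sa^2\min\{1,(m+s)a^2\}$. Summing over coordinates proves the lemma. ∎

*Proof of Lemma 5.* Suppose $\Sigma_0\succeq I/2$ and $\|\Sigma_1-\Sigma_0\|_F\le1/4$. With $D=\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}$, a Gaussian integral gives

$$1+\chi^2\big(\mathcal N(0,\Sigma_1)\,\|\,\mathcal N(0,\Sigma_0)\big)=\det(I-D^2)^{-1/2}\le\exp\big(4\|\Sigma_1-\Sigma_0\|_F^2\big).$$

Consider the pairs $(Q_R,P_R)$, $(P_{k+1},P_k\otimes Q_1)$ and $(Q_{k+1},Q_k\otimes Q_1)$. In each pair, the squared Frobenius distance between the column covariances is at most $2R\rho^2=\omega/(4d)\le1/16$, by (4). In particular $\rho\le1/2$. Taking the product over the $d$ columns gives $1+\chi^2\le e^\omega$ for each pair. This proves (a).

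For (b), condition on the first $k$ rows. Let $g$ be the conditional density of the last row relative to $\mathcal N(0,I)$. The likelihood ratio of the $n'$ rows is $\frac1{n'}\sum_ig(X_i)$, whose variance under pure noise is $\operatorname{Var}(g)/n'$. Averaging over the first $k$ rows bounds the joint $\chi^2$ divergence by $e^\omega/n'$. The claim follows from ${\rm TV}\le\frac12\sqrt{\chi^2}$. ∎

## Appendix C The Sharp Threshold

### C.1 Proof of Theorem 8(a)

Let $\eta=(\log K/\log N)^{1/4}\to0$ and $\kappa=\sqrt{(1-\eta)/\eta}$. Let $\bar x_i$ be the mean of the $s$ samples of arm $i$. Draw independent vectors $g_i\sim\mathcal N(0,I/s)$, and set

$$x_i=\bar x_i+\kappa g_i,\qquad x_i'=\bar x_i-g_i/\kappa.$$

These are independent Gaussians with mean $\mu_{z_i}$ and covariances $I/(\eta s)$ and $I/((1-\eta)s)$.

Run Steps 1–4 of Algorithm 1 with $\delta=1/N$, $m=\lceil\eta rs\rceil$ and $m_1$ as in Section 4.2. Also request a third reference batch from each anchor, and let $y_k''$ be its pooled mean in group $k$. Here $M=K$ and $|\mathcal A|\lesssim K\log N$, and (3) and (5) give $m_1\lesssim s\sqrt r$. The extra budget is

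$$O\big(\eta Ns+Ks\sqrt r\log N\big)=o(Ns).$$

With probability $1-o(1)$ the anchors are grouped correctly and every reference has size $m$. We condition on this event.

**First pass.** Give arm $i$ the tentative label $\tilde z_i=k$ if $k$ beats every other index, using $x_i$ in (2). If there is no such $k$, leave the arm unlabeled. A knockout followed by a check does this with $O(K)$ comparisons.

The proof of Lemma 3(b) uses only proxies, so it applies with $\eta s$ in place of $s$. Its exponent is

$$\psi_1:=\psi(\eta s,m)\ge\eta^2\psi(s,rs)\ge\tfrac15\sqrt{\log K\log N},$$

and hence $K^2e^{-\psi_1}\to0$. Charge each unlabeled arm $\Delta$, and each labeled arm $\|\mu_{\tilde z_i}-\mu_{z_i}\|$. For large $N$ we have $xe^{-\psi_1x^2}\le e^{-\psi_1}$ for all $x\ge1$. So the expected total charge is at most $2NK\Delta e^{-\psi_1}=o(r\Delta)$.

By Markov's inequality, the total charge is $o(r\Delta)$ with probability $1-o(1)$. Condition on such a first pass. Each tentative class $k$ then has $(1\pm o(1))r$ arms, and the average of their means is within $o(\Delta)$ of $\mu_k$. Both facts remain true after removing any one arm.

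**Second pass.** For arm $i$, let $\hat\mu_k$ be the average of $x'_j$ over $j\ne i$ with $\tilde z_j=k$. Label $i$ by a knockout based on

$$\Big\langle x'_i-\tfrac12(y''_k+y''_l),\ \hat\mu_k-\hat\mu_l\Big\rangle .$$

For $k=z_i$ and $v=\mu_k-\mu_l$, this equals $\langle v/2+\xi,\ v+b+\zeta\rangle$, where $b$ is a fixed vector of norm $o(\Delta)$. The vectors $\xi,\zeta$ are independent, with proxies $\alpha=(1+o(1))/s$ and $\beta=(2+o(1))/(rs)$.

Put $\gamma=s\Delta^2\ge(1+\varepsilon)\gamma^*$. Since $\beta=o(\alpha)$ and $\|v\|\ge\Delta$, Lemma 9 bounds the probability that $k$ fails to beat $l$ by

$$\exp\left(-(1-o(1))\frac{\gamma^2}{8(\gamma+2d/r)}\right)\le N^{-1-\varepsilon+o(1)}.$$

A union bound over the $NK=N^{1+o(1)}$ pairs $(i,l)$ proves correctness. Both passes take time $O(dNK)$. ∎

### C.2 Proof of Theorem 8(b)

Draw a uniform balanced labeling. Give two clusters the means $\pm\mu$, where $\mu$ is uniform on the sphere of radius $\Delta/2$. Give the other clusters fixed distant means, and reveal their members. Put $\gamma=(1-\varepsilon/2)\gamma^*$ and $s=\gamma/\Delta^2$.

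**Reduction to a simple allocation.** The allocation is independent of the labeling. By Markov's inequality, with probability at least $\varepsilon/4$, the $2r$ unrevealed arms receive at most $2r(1-3\varepsilon/4)\gamma^*/\Delta^2\le(1-\varepsilon/4)2rs$ samples in total. Condition on an allocation and a set of unrevealed arms for which this holds. Their signs $z_i\in\{\pm1\}$ are still uniform subject to balance.

At least $\varepsilon r/2$ of these arms receive at most $s$ samples. Fix a set $B$ of $b=\lfloor r/\log N\rfloor$ of them. Extra Gaussian observations can only help the learner. We may therefore assume that the sufficient statistics are $Y_i\sim\mathcal N(s_iz_i\mu,s_iI)$, with $s_i=s$ for $i\in B$ and $\sum_{i\notin B}s_i=2rs$. The $s_i$ need not be integers.

The posterior probability of a balanced sign vector $z'$ is a strictly increasing function of $\|\sum_iz'_iY_i\|$. Let

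$$V_i=z_iY_i,\qquad W=\sum_{k\notin B}V_k,\qquad U_{ij}=\sum_{k\in B\setminus\{i,j\}}V_k.$$

Exchanging two arms $i,j\in B$ of opposite signs changes $\|\sum_kz_kY_k\|^2$ by $-4\langle V_i+V_j,W+U_{ij}\rangle$. The Bayes rule errs if this change is positive for some pair. We show that such a pair exists with probability $1-o(1)$.

**The main term.** Condition on $\mu$ and $z$. Since $r\gamma\to\infty$, with probability $1-o(1)$,

$$s\langle\mu,W\rangle=(1+o(1))\,rs\gamma/2,\qquad s\|W\|^2=(1+o(1))\,r^2s^2(\gamma+2d/r).$$

Given $W$, the variables $\langle V_i,W\rangle$ for $i\in B$ are independent Gaussians with this mean and this variance. By (5), their mean is at most $\sqrt{(2-\varepsilon+o(1))\log N}$ standard deviations.

With probability $1-o(1)$, each sign occurs at least $b/3=N^{1-o(1)}$ times in $B$. The minimum over the arms of each sign is then $\sqrt{(2-o(1))\log N}$ standard deviations below the mean. Hence there are $i,j\in B$ of opposite signs with

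$$\langle V_i+V_j,W\rangle\le-c_\varepsilon D,\qquad D:=rs\sqrt{(\gamma+2d/r)\log N},$$

where $c_\varepsilon>0$ depends only on $\varepsilon$.

**The remainder.** By Lemma 9 and a union bound, with probability $1-o(1)$, all pairs satisfy

$$|\langle V_i+V_j,U_{ij}\rangle|\lesssim bs\gamma+s\sqrt{(b^2\gamma+bd)\log N}+s\sqrt b\log N.$$

This is $o(D)$, because $b=o(r)$ and $\log N\lesssim\gamma\lesssim\sqrt{(\gamma+2d/r)\log N}$.

The Bayes rule thus errs with conditional probability $1-o(1)$. Its overall error probability is at least $\varepsilon/4-o(1)$, and the same holds for every strategy. ∎
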